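\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\da}{\delta_{\A}}
\newcommand{\db}{\delta_{\B}}
\newcommand{\ba}{\beta_{\A}}
\newcommand{\bb}{\beta_{\B}}
\newcommand{\ra}{\rho_{\A}}
\newcommand{\rb}{\rho_{\B}}
\newcommand{\ib}{{\bar{i}}}
\newcommand{\Rx}{\mathsf{Rx}}
\newcommand{\Rerg}{\mathcal{R}_{\mathrm{erg}}}
\newcommand{\Csum}{C_{\mathrm{sum}}}
\newcommand{\Cin}{C_{\mathrm{intra}}}
\newcommand{\head}[1]{\smallskip\noindent\underline{\bf #1:}}

\begin{document}

\title{The Capacity Region of Two-User Multi-Modal Broadcast Erasure Channels with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the capacity region of the two-user broadcast packet erasure channel with common ACK/NACK feedback when erasures are independent over time and their law changes at known instants. For two modes with independent, equally lossy links, Vahid and Lin gave an outer bound and achieved it when the first mode is the weaker one and is long enough. Our characterization is a linear program that holds for any finite number of modes, in any order, with any lengths and any joint erasure law in each mode. It comes with an exponential strong converse, and in the Vahid--Lin setting it reduces to at most six explicit inequalities. The order of the modes matters. For modes that are symmetric in the two users, coding across modes increases the sum-rate if and only if the degree of overhearing drops from some mode to the next. The increase is at most a factor $6/5$, and this constant is sharp. We also find the capacity region when the sequence of modes is only known to belong to a given finite set.
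\end{abstract}

\begin{IEEEkeywords}
Broadcast erasure channel, multi-modal channels, non-ergodic channels, feedback capacity, strong converse.
\end{IEEEkeywords}

\section{Introduction}

A wireless transmitter can often tell in advance how good its links will be. A base station that moves an antenna or retunes a reflecting surface causes the change in link quality itself, and a low-orbit satellite follows a pass that is known before it starts. A codeword then spans several periods with different statistics, each of which occurs only once. Capacity theorems for ergodic channels do not cover this situation, because they need every channel condition to keep recurring.

Vahid and Lin~\cite{VL} modeled it by the multi-modal broadcast packet erasure channel (BPEC) with ACK/NACK feedback. They studied two long modes, $\A$ followed by $\B$, in which two independent links are erased with probabilities $\da$ and $\db$, respectively. Their main theorem is an outer bound on the capacity region. They showed that it is tight when $\da\ge\db$ and mode $\A$ fills enough of the block, and they left the other regimes open.

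We find the capacity region for all parameters. We also allow any finite number of modes, and links that are unequal and correlated. The converse gives a receiver the other user's message and observations only up to a chosen instant. Each choice of this instant yields one inequality, and all the inequalities share the same auxiliary variables. In the matching scheme, the relevant instant is the last one at which the user has no partly delivered bit.

For the two-mode channel of~\cite{VL} we obtain closed forms, and they differ for the two orders. If the weaker mode comes first, the region equals that of an ergodic channel with the same time shares, and a code that knows nothing about the statistics achieves it. If the stronger mode comes first, no code has a larger sum-rate than coding each mode separately. This rules out the possibility, raised in~\cite{VL}, that a reversed scheme attains the same rates in both orders. We extend both statements to any number of monotonically ordered symmetric modes.

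Two further results relax the model. One gives inner and outer bounds that differ by $O(\sqrt n)$ bits, at blocklength $n$ and fixed error probability, even if the known erasure law changes in every slot. The other gives the capacity region when the nodes know only a finite list of possible mode sequences.

\noindent\textbf{Related work:} Georgiadis and Tassiulas~\cite{GT} solved the single-mode problem. Wang and Han~\cite{WH} treated two-receiver BPECs with several inputs, and Li, Tuninetti and Devroye~\cite{LTD} gave bounds for layered channels. Apart from~\cite{VL}, the closest work is that of Heindlmaier and Saeedi Bidokhti~\cite{HB}, who found the capacity region when a stationary ergodic Markov state drives the erasures. Our single-slot entropy bounds are essentially theirs. Our coding operations are also known: mixing two new packets and repairing the mixture later is used in~\cite{HB} and by Kuo and Wang~\cite{KW}, following~\cite{WH}. What we add are the constraints that reflect the order of the modes, and the proof that they describe the region exactly. Finite-blocklength analysis of the single-mode channel appears in~\cite{LWW}, and our strong converse uses the change-of-measure method of~\cite{GE,TW}. A journal version of~\cite{VL} appeared in 2025; our comparisons refer to the arXiv version.

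\noindent\textbf{Organization:} Section~\ref{sec:model} defines the channel and Section~\ref{sec:main} states the results. Sections~\ref{sec:conv} and~\ref{sec:ach} prove the coding theorems, Section~\ref{sec:eval} derives the closed forms, and Section~\ref{sec:end} closes with open problems.

\section{Problem Formulation}\label{sec:model}

A transmitter serves two receivers, $\Rx_1$ and $\Rx_2$, over $n$ slots. We write $\ib=3-i$ and $x^+=\max\{x,0\}$. Information is measured in bits, and $\log$ has base $2$.

\head{Input-output relationship} As in~\cite{VL}, a packet is one bit. In slot $t$ the input is $X[t]\in\mathbb F_2$ and $\Rx_i$ observes $Y_i[t]=S_i[t]X[t]$, where $S_i[t]\in\{0,1\}$. The states $S[t]=(S_1[t],S_2[t])$ are independent over time and independent of the messages. The two components of $S[t]$ may be dependent. Put
\[
S_\vee[t]=\max\{S_1[t],S_2[t]\},\qquad p_i[t]=\mathbb E\,S_i[t],\qquad q[t]=\mathbb E\,S_\vee[t].
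\]

\head{Multi-modal BPEC} The block contains a fixed number $M$ of disjoint intervals, called modes and numbered in order of time. Mode $k$ has length $n_k$, where $n_k/n\to\eta_k>0$ and $\sum_k\eta_k=1$. Throughout mode $k$ the state has a fixed law $\pi_k$ on $\{0,1\}^2$, and we denote the values of $p_i[t]$ and $q[t]$ there by $p_{i,k}$ and $q_k$. The remaining $o(n)$ slots are transient, and their laws are arbitrary. Unless stated otherwise, all nodes know $(\eta_k,\pi_k)_{k\le M}$. Our converses also let them know the transient laws, but our capacity-achieving codes do not use these.

\head{Messages, encoding and decoding} The messages $W_i\in\mathbb F_2^{m_i}$ are independent and uniform, and $W=(W_1,W_2)$. The transmitter learns the states with unit delay, so $X[t]=f_t(W,S^{t-1})$. Feedback is common, so $\Rx_i$ forms its estimate from $(Y_i^n,S^n)$. Let $\lambda_n$ be the probability that at least one estimate is wrong.

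\head{Capacity region} A pair $(R_1,R_2)$ is achievable if some sequence of codes has $m_i/n\to R_i$ and $\lambda_n\to0$. We denote the closure of the achievable set by $\mathcal C$, and the maximum of $R_1+R_2$ over $\mathcal C$ by $\Csum$.

\section{Main Results \& Insights}\label{sec:main}

\subsection{Parameters \& Definitions}

An \emph{allocation} is an array $u=(u_{i,k})\in[0,1]^{2\times M}$. In our scheme, $u_{i,k}$ is the fraction of mode $k$ in which the input may contain a new bit of $W_i$. For $l=0,\dots,M$ define
\begin{equation}\label{eq:F}
F_i(l;u)=\sum_{k\le l}\eta_kq_k\,u_{i,k}+\sum_{k>l}\eta_kp_{i,k}\,(1-u_{\ib,k}).
\end{equation}
Let $\mathcal R$ be the set of pairs for which some allocation satisfies
\begin{equation}\label{eq:R}
0\le R_i\le F_i(l;u),\qquad i=1,2,\quad l=0,\dots,M.
\end{equation}
Let $\Rerg\supseteq\mathcal R$ be the set obtained by imposing \eqref{eq:R} only for $l\in\{0,M\}$. It does not depend on the order of the modes. It is the region that \cite[Theorem~1]{HB} gives for an ergodic channel whose visible state equals $k$ with probability $\eta_k$.

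The slot-by-slot analogue of \eqref{eq:F}, for $v=(v_i[t])\in[0,1]^{2\times n}$ and $\tau=0,\dots,n$, is
\begin{equation}\label{eq:G}
G_i(\tau;v)=\sum_{t\le\tau}q[t]\,v_i[t]+\sum_{t>\tau}p_i[t]\,(1-v_\ib[t]).
\end{equation}

When $p_{i,k}>0$, we measure overhearing by $\beta_{i,k}=q_k/p_{i,k}\ge1$. Mode $k$ is \emph{symmetric} if $p_{1,k}=p_{2,k}=p_k>0$. We then write $\beta_k=q_k/p_k$, which lies in $[1,2]$. Independent links with erasure probability $\delta_k<1$ have $\beta_k=1+\delta_k$. If all modes are symmetric, coding each one separately as in~\cite{GT} gives the sum-rate
\[
\Cin=\sum_k\frac{2\eta_kq_k}{1+\beta_k}.
\]

\subsection{Statement of the Main Results}

\begin{theorem}\label{thm:main}
Every two-user multi-modal BPEC of Section~\ref{sec:model} has capacity region $\mathcal C=\mathcal R$.
\end{theorem}

\begin{remark}[Comparison to the ergodic channel]
The constraints with $0<l<M$ are the whole difference from~\cite{HB}. They express that overheard information can be used only after it has been overheard. In an ergodic channel this costs nothing, since each state keeps returning.
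\end{remark}

For the channel of~\cite{VL}, the allocation can be eliminated.

\begin{theorem}\label{thm:two}
Let mode $\A$, with share $\eta\in(0,1)$, be followed by mode $\B$, with share $1-\eta$. In mode $k\in\{\A,\B\}$ let the links be independent, each with erasure probability $\delta_k<1$. Put $\ra=\eta(1-\da)$ and $\rb=(1-\eta)(1-\db)$.

(a) If $\da\ge\db$, then $\mathcal C$ consists of the non-negative pairs such that, for $i=1,2$,
\begin{align}
\ba R_i+R_\ib&\le\ba(\ra+\rb),\label{eq:a1}\\
\bb R_i+R_\ib&\le\ba\ra+\bb\rb.\label{eq:a2}
\end{align}

(b) If $\da<\db$, then $\mathcal C$ consists of the non-negative pairs such that, for $i=1,2$,
\begin{align}
\bb R_i+R_\ib&\le\bb(\ra+\rb),\label{eq:b1}\\
\ba R_i+R_\ib&\le\ba(\ra+\rb)+(1-\ba/\bb)\rb,\label{eq:b2}\\
(1+\ba\bb)R_i+(\ba+\bb)R_\ib&\le\ba(1+\bb)\ra+\bb(1+\ba)\rb.\label{eq:b3}
\end{align}
\end{theorem}

\begin{remark}[Comparison to Vahid and Lin]
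The outer bound in \cite[Theorem~1]{VL} is an intersection $\mathcal C_1\cap\mathcal C_2\cap\mathcal C_3$. Let $\da>\db$. Then $\mathcal C_1$ is the region \eqref{eq:a1}, and \cite[Theorem~2]{VL} achieves it when $\eta\ge\bigl(1+\frac{\da(1-\da)}{2(1-\db)}\bigr)^{-1}$. Testing \eqref{eq:a2} at the vertices of $\mathcal C_1$ shows that $\mathcal C=\mathcal C_1$ exactly when $\rb\le\ba\ra$, that is, when
\[
\eta\ge\Bigl(1+\frac{1-\da^2}{1-\db}\Bigr)^{-1}.
\]
The region $\mathcal C_2$ has the constraint $\bb R_i+R_\ib\le\bb(\ra+\rb)+\kappa$ with $\kappa=\ra$. Inequality \eqref{eq:a2} lowers $\kappa$ to $(\da-\db)\ra$. For $\da<\db$, inequality \eqref{eq:b3} has a slope that combines both modes, and it has no counterpart in~\cite{VL}.
\end{remark}

The next theorem describes the effect of the order for any number of modes.

\begin{theorem}\label{thm:order}
Consider a multi-modal BPEC with all $p_{i,k}>0$.

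(a) If $\beta_{1,k}$ and $\beta_{2,k}$ are both non-increasing in $k$, then $\mathcal C=\Rerg$. This region is achieved by codes that depend only on $(n,m_1,m_2)$. For any order of the modes, $\Rerg$ consists of the non-negative pairs with
\begin{equation}\label{eq:erg}
\beta_{i,l}R_i+R_\ib\le\sum_k\eta_k\max\{q_k,\beta_{i,l}\,p_{i,k}\},\qquad i=1,2,\quad l=1,\dots,M.
\end{equation}

(b) If all modes are symmetric, then
\[
\Cin\le\Csum\le\tfrac65\,\Cin,
\]
and $\Csum=\Cin$ if and only if $\beta_1\le\dots\le\beta_M$. The constant $6/5$ cannot be lowered, even for two modes with independent links.
\end{theorem}

\begin{remark}[Controllable statistics]
Suppose the transmitter may arrange given symmetric modes in any order. Since $\mathcal C\subseteq\Rerg$ always holds, sorting them by decreasing $\beta_k$ is optimal for all rate pairs at once. With independent links, this means going from the most lossy mode to the least lossy.
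\end{remark}

The following bounds need no mode structure, so they also cover statistics that drift continuously.

\begin{theorem}\label{thm:finite}
Fix $n$ and any known laws for the independent states $S[1],\dots,S[n]$.

(a) For every code with $\lambda_n<1$ there is $v\in[0,1]^{2\times n}$ such that, with $\gamma=-\log(1-\lambda_n)$,
\[
m_i\le\min_\tau G_i(\tau;v)+2\sqrt{n\gamma}+2\gamma,\qquad i=1,2.
\]

(b) For every $v\in[0,1]^{2\times n}$ and $\epsilon\in(0,1)$, there is a code with $\lambda_n\le\epsilon$ whenever
\[
m_i\le\Bigl(\min_\tau G_i(\tau;v)-\sqrt{2n\ln(4/\epsilon)}\Bigr)^+,\qquad i=1,2.
\]

(c) On a multi-modal BPEC, if $m_i/n\to R_i$ and $(R_1,R_2)\notin\mathcal R$, then $1-\lambda_n$ tends to zero at least exponentially fast in $n$.
\end{theorem}

Finally, suppose the \emph{schedule} $\sigma=(\pi_1,\dots,\pi_M)$ is only known to lie in a finite set $\Sigma$. All schedules in $\Sigma$ use the same intervals and the same transient laws. Consecutive modes may have equal laws, so this also models finitely many possible switching times.

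\begin{theorem}\label{thm:unknown}
Let $\mathcal C_\Sigma$ be the closure of the set of pairs for which one sequence of codes has $\lambda_n\to0$ under every $\sigma\in\Sigma$. Then $(R_1,R_2)\in\mathcal C_\Sigma$ if and only if there are allocations $u^\sigma$, $\sigma\in\Sigma$, such that
\begin{enumerate}
\item[(i)] $(R_1,R_2)$ and $u^\sigma$ satisfy \eqref{eq:R} for the schedule $\sigma$, and
\item[(ii)] $u^\sigma_{i,k}=u^{\sigma'}_{i,k}$ for $i=1,2$ whenever $\sigma$ and $\sigma'$ agree in their first $k$ modes.
\end{enumerate}
\end{theorem}

\subsection{Illustration of the Results}

The table gives sum-rates for the two pairs of erasure probabilities used as examples in~\cite{VL}. In the last column the modes keep their lengths but occur in the opposite order, which leaves the outer bound of~\cite{VL} unchanged.

\begin{center}
\begin{tabular}{c|c|c|c}
$(\da,\db,\eta)$ & Outer bound of~\cite{VL} & $\Csum$ & $\Csum$, order reversed\\ \hline
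$(3/4,\ 0,\ 32/35)$ & $0.400$ & $0.400$ & $0.377$\\
$(3/4,\ 0,\ 16/23)$ & $0.609$ & $0.609$ & $0.526$\\
$(3/4,\ 0,\ 1/6)$ & $0.906$ & $0.906$ & $0.886$\\
$(3/4,\ 1/8,\ 1/2)$ & $0.711$ & $0.669$ & $0.622$
\end{tabular}
\end{center}

Of these eight capacities, \cite{VL} determines the value $0.400$. The third row is its example of a gap between the bounds. There its scheme reaches about $0.89$, and the gap is closed by a better code. In the fourth row, and throughout the last column, the earlier outer bound is itself loose.

\section{Converse Proofs}\label{sec:conv}

Put $Z_i[t]=(S[t],S_i[t]X[t])$ and $Z[t]=(S[t],S_\vee[t]X[t])$. Thus $Z_i^n$ is what $\Rx_i$ knows, and $Z_i[t]$ is a function of $Z[t]$. For each $\tau\in\{0,\dots,n\}$,
\begin{align}
I(W_i;Z_i^n)&=I(W_i;Z_i^\tau)+\sum_{t>\tau}I(W_i;Z_i[t]\mid Z_i^{t-1})\nonumber\\
&\le I(W_1;W_2)+\sum_{t\le\tau}I(W_i;Z[t]\mid W_\ib,Z^{t-1})+\sum_{t>\tau}I(W_i;Z_i[t]\mid Z_i^{t-1}),\label{eq:split}
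\end{align}
by $I(W_i;Z_i^\tau)\le I(W_i;W_\ib,Z^\tau)$ and the chain rule. This holds under any joint law of $(W,S^n)$.

\subsection{Converse for Theorems~\ref{thm:main} and~\ref{thm:unknown}}\label{sec:weak}

Given a code, define
\begin{equation}\label{eq:v}
v_i[t]=H(X[t]\mid W_\ib,Z^{t-1})\in[0,1].
\end{equation}
The state $S[t]$ is independent of $(W,S^{t-1})$, which determines $X[t]$ and $Z^{t-1}$. Therefore
\begin{align}
I(W_i;Z[t]\mid W_\ib,Z^{t-1})&=q[t]\,v_i[t],\nonumber\\
I(W_i;Z_i[t]\mid Z_i^{t-1})&=p_i[t]\bigl(H(X[t]\mid Z_i^{t-1})-H(X[t]\mid W_i,Z_i^{t-1})\bigr)\nonumber\\
&\overset{(a)}\le p_i[t]\,(1-v_\ib[t]),\label{eq:slot}
\end{align}
where $(a)$ holds because $X[t]$ is binary and $Z_i^{t-1}$ is a function of $Z^{t-1}$. Since $I(W_1;W_2)=0$, Fano's inequality and \eqref{eq:split} give
\begin{equation}\label{eq:fano}
(1-\lambda_n)m_i-1\le G_i(\tau;v)\qquad\text{for all }i,\tau.
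\end{equation}

Let $u^{(n)}_{i,k}$ be the average of $v_i[t]$ over mode $k$. Let $\tau_0=0$, and let $\tau_l$ be the last slot of mode $l$. A transient slot contributes at most $1$ to \eqref{eq:G}, so
\begin{equation}\label{eq:avg}
G_i(\tau_l;v)=nF_i(l;u^{(n)})+o(n).
\end{equation}
If $(R_1,R_2)$ is achievable, take a subsequence along which $u^{(n)}$ converges. By \eqref{eq:fano} and \eqref{eq:avg}, the limit satisfies \eqref{eq:R}. Allocations form a compact set, so $\mathcal R$ is closed, and hence $\mathcal C\subseteq\mathcal R$.

For Theorem~\ref{thm:unknown}, apply this argument under every $\sigma\in\Sigma$ along a common subsequence. This gives (i). For a fixed code, $v_i[t]$ depends only on the laws of $S[1],\dots,S[t-1]$. Schedules that agree in their first $k$ modes therefore have the same $u^{(n)}_{i,k}$, which gives (ii). The set described by (i) and (ii) is again closed.

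\subsection{Proof of Theorem~\ref{thm:finite}(a) and (c)}

Let $P$ be the law of $(W,S^n)$, and let $\tilde P$ be $P$ conditioned on both receivers decoding correctly. A tilde marks quantities computed under $\tilde P$. We have $D(\tilde P\|P)=\gamma$, and the chain rule gives $\gamma=d_0+\sum_{t=1}^nd_t$, where
\[
d_0=m_1+m_2-\tilde H(W),\qquad d_t=\tilde{\mathbb E}\,D\bigl(\tilde P_{S[t]\mid W,S^{t-1}}\,\big\|\,P_{S[t]}\bigr).
\]
Under $\tilde P$ the state need not be independent of the past. The next lemma bounds the effect of this on one slot.

\begin{lemma}\label{lem:tilt}
Let $V$ be a function of $(W,S^{t-1})$ that determines $S^{t-1}$. Let $T$ be one of $S_1[t]$, $S_2[t]$, $S_\vee[t]$, and let $\theta=P(T=1)$. Then
\[
\bigl|\tilde I(W;S[t],TX[t]\mid V)-\theta\,\tilde H(X[t]\mid V)\bigr|\le e_t:=d_t+\sqrt{d_t}.
\]
\end{lemma}

\begin{proof}
Write $\Omega=(W,S^{t-1})$, $S=S[t]$, $X=X[t]$ and $L=-\log\tilde P(X\mid V)$. Then $L$ is a function of $\Omega$, and $\tilde{\mathbb E}L=\tilde H(X\mid V)$. Since $TX$ is a function of $(\Omega,S)$,
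\begin{align*}
\tilde I(W;S,TX\mid V)&=\tilde I(\Omega;S\mid V)+\tilde H(TX\mid V,S)\\
&=\tilde I(\Omega;S\mid V)-\tilde{\mathbb E}\bigl[T\,D(\tilde P_{X\mid V,S}\|\tilde P_{X\mid V})\bigr]+\tilde{\mathbb E}[TL].
\end{align*}
The first two terms add up to a number in $[0,d_t]$, because
\[
0\le\tilde{\mathbb E}\bigl[T\,D(\tilde P_{X\mid V,S}\|\tilde P_{X\mid V})\bigr]\le\tilde I(X;S\mid V)\le\tilde I(\Omega;S\mid V)\le\tilde I(\Omega;S)\le d_t.
\]
For the last term, the Cauchy--Schwarz and Pinsker inequalities give
\[
\bigl|\tilde{\mathbb E}[TL]-\theta\,\tilde{\mathbb E}L\bigr|=\bigl|\tilde{\mathbb E}[(\tilde P(T=1\mid\Omega)-\theta)L]\bigr|\le\Bigl(\frac{\ln2}{2}\,d_t\,\tilde{\mathbb E}L^2\Bigr)^{1/2}.
\]
As $X$ is binary, $\tilde{\mathbb E}L^2\le2\max_{0<x\le1}x\log^2x<2.3$. The right side is thus at most $\sqrt{d_t}$.
\end{proof}

Now define $v$ by \eqref{eq:v} under $\tilde P$, and apply \eqref{eq:split} under $\tilde P$. Decoding is always correct, so the left side is $\tilde H(W_i)\ge m_i-d_0$. Also $\tilde I(W_1;W_2)\le d_0$. By Lemma~\ref{lem:tilt} with $V=(W_\ib,Z^{t-1})$, a term of the first sum is at most $q[t]v_i[t]+e_t$. A term of the second sum equals
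\[
\tilde I(W;Z_i[t]\mid Z_i^{t-1})-\tilde I(W;Z_i[t]\mid W_i,Z_i^{t-1}).
\]
By two uses of the lemma and step $(a)$ of \eqref{eq:slot}, this is at most $p_i[t](1-v_\ib[t])+2e_t$. Hence, for all $i$ and $\tau$,
\[
m_i\le G_i(\tau;v)+2d_0+2\sum_{t=1}^n\bigl(d_t+\sqrt{d_t}\bigr)\le G_i(\tau;v)+2\gamma+2\sqrt{n\gamma}.
\]
This proves (a).

For (c), suppose that $\gamma/n\to0$ along a subsequence. Then (a) can replace \eqref{eq:fano} in Section~\ref{sec:weak}, and we get $(R_1,R_2)\in\mathcal R$. Outside $\mathcal R$ we therefore have $\liminf\gamma/n>0$, and $1-\lambda_n=2^{-\gamma}$.

\section{Achievability Proofs}\label{sec:ach}

\subsection{An Example}

Take $\da=3/4$, $\db=0$ and $\eta=16/23$, and let $a_j$ and $b_j$ be the bits of $W_1$ and $W_2$. In mode $\A$, repeat $a_j\oplus b_j$ until some receiver hears it, and then move to the next $j$. About $\eta(1-\da^2)n=7n/23$ sums get through. Mode $\B$ has about $7n/23$ slots, one for each sum. In the slot for the $j$th sum, send $b_j$ if $\Rx_1$ holds that sum, and $a_j$ otherwise. Either way both receivers obtain their bit, so the sum-rate is $14/23$, as in the table. The scheme of~\cite{VL} never mixes new bits in this way.

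\subsection{The General Scheme}

\head{Bookkeeping} At any time, each bit of $W_i$ is in exactly one of four classes.
\begin{itemize}
\item \emph{Fresh.} All bits start in this class.
\item \emph{Paired.} A pair consists of a bit $a$ of $W_1$, a bit $b$ of $W_2$, and a \emph{key} $c$, which is one of these two bits. $\Rx_1$ knows $a\oplus c$ and $\Rx_2$ knows $b\oplus c$.
\item \emph{Overheard.} The bit $w$ has a key $c$, which is a message bit such that $\Rx_i$ knows $w\oplus c$ and $\Rx_\ib$ knows $c$.
\item \emph{Delivered.} $\Rx_i$ knows the bit.
\end{itemize}
We call paired and overheard bits \emph{pending}.

\head{Transmission rules} The scheme is driven by control bits $J_i[t]\in\{0,1\}$, which are fixed in advance or computed from $S^{t-1}$. User $i$ is \emph{active} in slot $t$ if $J_i[t]=1$ and it still has a fresh bit. Let $\hat J_i[t]\le J_i[t]$ be the indicator of this event. Whenever there is a choice of bits or pairs, the lowest index is used. A bit changes class only as stated below.
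\begin{enumerate}
\item \emph{Both users are active.} Send $a\oplus b$, where $a$ and $b$ are fresh bits of $W_1$ and $W_2$. If $S_\vee[t]=1$, they become a pair. Its key is $b$ if $S_1[t]=1$, and $a$ otherwise.
\item \emph{Only user $i$ is active.} Send a fresh bit $w$ of $W_i$. It is delivered if $S_i[t]=1$. If only $\Rx_\ib$ receives it, it becomes overheard with key $w$.
\item \emph{No user is active, and a pair exists.} Send the key $c$ of a pair. If $S_\vee[t]=1$, the pair is dissolved. For each $i$, its bit of $W_i$ is then delivered if $S_i[t]=1$, and otherwise becomes overheard with key $c$.
\item \emph{No user is active, and no pair exists.} Send $c_1\oplus c_2$, where $c_i$ is the key of an overheard bit of $W_i$, or $0$ if there is none. If user $i$ has such a bit and $S_i[t]=1$, then $\Rx_i$ cancels $c_\ib$ and the bit is delivered.
\end{enumerate}
Each rule preserves the defining properties of the classes. The classes and the indices of the keys depend only on the states and the control bits, so both receivers can reconstruct them.

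\begin{lemma}\label{lem:count}
All bits of $W_i$ are delivered if
\begin{equation}\label{eq:count}
m_i\le\sum_{t\le\tau}S_\vee[t]J_i[t]+\sum_{t>\tau}S_i[t]\bigl(1-\hat J_\ib[t]\bigr)\qquad\text{for all }\tau=0,\dots,n.
\end{equation}
\end{lemma}

\begin{proof}
As in the usual analysis of a single-server queue, let $\tau\ge0$ be the last index such that user $i$ has no pending bit at the end of slot $\tau$. By then exactly $\min\{m_i,\sum_{t\le\tau}S_\vee[t]J_i[t]\}$ bits of $W_i$ have ceased to be fresh, and all of them are delivered. If the minimum is $m_i$, we are done. Otherwise the number delivered by slot $\tau$ is the first sum in \eqref{eq:count}.

Consider a slot $t>\tau$ with $S_i[t]=1$ and $\hat J_\ib[t]=0$. It uses rule~2 for user $i$, rule~3, or rule~4. So it delivers a bit of $W_i$, unless rule~4 applies and user $i$ has no overheard bit. In that case user $i$ would have no pending bit at the end of slot $t$, contrary to the choice of $\tau$. The total number delivered is therefore at least the right side of \eqref{eq:count}.
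\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}(b)}\label{sec:fin}

Draw all $J_i[t]\sim\mathrm{Bernoulli}(v_i[t])$ independently of each other and of $(W,S^n)$. Replacing $\hat J_\ib$ by $J_\ib$ does not increase the right side of \eqref{eq:count}, and makes its mean equal to $G_i(\tau;v)$. Hoeffding's maximal inequality~\cite{Hoe} states that independent variables $\xi_1,\dots,\xi_n\in[0,1]$ satisfy, for $x>0$,
\[
\Pr\Bigl(\max_{\tau}\sum_{t\le\tau}(\mathbb E\xi_t-\xi_t)\ge x\Bigr)\le e^{-2x^2/n}.
\]
Take $x=\sqrt{(n/2)\ln(4/\epsilon)}$. For each $i$, apply the inequality to $S_\vee[t]J_i[t]$ and, in reversed time, to $S_i[t](1-J_\ib[t])$. With probability at least $1-\epsilon$, the right side of \eqref{eq:count} is then at least $G_i(\tau;v)-2x$ for all $i$ and $\tau$. It is also non-negative. By Lemma~\ref{lem:count}, the error probability averaged over $J$ is at most $\epsilon$, so the same holds for some fixed $J$. If $v$ is $\{0,1\}$-valued, that choice is simply $J=v$.

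\subsection{Achievability for Theorems~\ref{thm:main} and~\ref{thm:unknown}}

Let $(R_1,R_2)$ and $u$ satisfy \eqref{eq:R}. Define \emph{nominal mode} $k$ as the set of slots with $\sum_{j<k}\eta_j<t/n\le\sum_{j\le k}\eta_j$. In it, use
\begin{equation}\label{eq:J}
J_i[t]=\lfloor tu_{i,k}\rfloor-\lfloor(t-1)u_{i,k}\rfloor.
\end{equation}
On any subinterval of this mode, the sum of $J_i[t]$ is within $1$ of $u_{i,k}$ times the length. The nominal and true modes differ in $o(n)$ slots. Hence, uniformly in $\tau$ and in the transient laws, $G_i(\tau;J)/n$ is within $o(1)$ of a convex combination of two consecutive values $F_i(l-1;u)$ and $F_i(l;u)$. It follows that $\min_\tau G_i(\tau;J)\ge nR_i-o(n)$. Section~\ref{sec:fin}, with $v=J$ and $\epsilon=1/n$, shows that $(R_1,R_2)$ is achievable. This completes the proof of Theorem~\ref{thm:main}.

For Theorem~\ref{thm:unknown}, fix $0<\zeta<\min_k\eta_k$. In the first $\lceil\zeta n\rceil$ slots of nominal mode $k$, set $J_1[t]=J_2[t]=0$. Estimate $\pi_k$ by the candidate law closest to the empirical law of the states in these slots. In the rest of the mode, use \eqref{eq:J} with $u^{\sigma'}$, where $\sigma'\in\Sigma$ is any schedule that matches the first $k$ estimates. If there is none, use zeros.

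Since $\Sigma$ is finite, all estimates are correct with probability tending to one. By (ii), the control bits then equal the fixed sequence that the true allocation $u^\sigma$ would produce. For that sequence, (i) and the argument above give $\min_\tau G_i(\tau;J)\ge n(R_i-M\zeta)-o(n)$. So one sequence of codes achieves the rates $(R_i-M\zeta)^+$ under every $\sigma$. Letting $\zeta\to0$ completes the proof.

\section{Evaluation of the Capacity Region}\label{sec:eval}

\subsection{Proof of Theorem~\ref{thm:order}(a)}

\head{The inequalities} In the definition of $\Rerg$, the variables $u_{\ib,k}$ occur only in $R_i\le F_i(0;u)$ and $R_\ib\le F_\ib(M;u)$, and no other variables occur there. These two constraints can be met exactly when $(R_i,R_\ib)$ lies in the Minkowski sum of the triangles with vertices $(0,0)$, $(\eta_kp_{i,k},0)$ and $(0,\eta_kq_k)$. Each edge of a sum of convex polygons has the outer normal of an edge of a summand. So the edges off the axes have normals $(\beta_{i,l},1)$. Support functions add under Minkowski sums, which gives \eqref{eq:erg}.

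\head{Moving new bits to the front} Let $(R_1,R_2)\in\Rerg$, with allocation $u$. Regard $q$, $p_i$ and $u_i$ as step functions on $[0,1]$ whose $k$th step has width $\eta_k$. Since $R_i\le\int_0^1qu_i$, there is $s_i\in[0,1]$ with $\int_0^{s_i}q=R_i$. Let $\chi_i$ be the indicator of $[0,s_i]$.

By assumption $p_\ib/q$ is non-decreasing. So there is $\alpha\ge0$ with $p_\ib\le\alpha q$ before $s_i$ and $p_\ib\ge\alpha q$ after $s_i$. Then $(p_\ib-\alpha q)(u_i-\chi_i)\ge0$ almost everywhere, and
\[
\int_0^1p_\ib\,(u_i-\chi_i)\ge\alpha\Bigl(\int_0^1qu_i-R_i\Bigr)\ge0.
\]
Consequently, for $i=1,2$,
\begin{equation}\label{eq:tail}
R_\ib\le\int_0^1p_\ib\,(1-u_i)\le\int_{s_i}^1p_\ib.
\end{equation}

\head{The code} Run the scheme with $J_1[t]=J_2[t]=1$ for all $t$, a choice that uses no statistics. Fix $\zeta>0$ and let $m_i=\lfloor n(R_i-\zeta)^+\rfloor$. By the definition of $s_i$, \eqref{eq:tail} and the law of large numbers, with probability tending to one,
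\[
\sum_{t\le ns_i}S_\vee[t]\ge m_i\qquad\text{and}\qquad\sum_{t>ns_\ib}S_i[t]\ge m_i,\qquad i=1,2.
\]
The first inequality, for user $\ib$, gives $\hat J_\ib[t]=0$ for $t>ns_\ib$. Since $S_\vee[t]\ge S_i[t]$, the right side of \eqref{eq:count} is then at least $\sum_{t>ns_\ib}S_i[t]\ge m_i$ for every $\tau$. By Lemma~\ref{lem:count} both messages are delivered. Thus $\Rerg\subseteq\mathcal C$, and Theorem~\ref{thm:main} gives the reverse inclusion.

\subsection{Proof of Theorem~\ref{thm:order}(b)}

Put $\rho_k=\eta_kp_k$, $\theta_k=1/(1+\beta_k)$ and $r_k^*=\beta_k\rho_k/(1+\beta_k)$. Then $\eta_kq_k\theta_k=\eta_kp_k(1-\theta_k)=r_k^*$ and $\Cin=2\sum_kr_k^*$. The allocation $u_{i,k}=\theta_k$ makes every $F_i(l;u)$ equal to $\sum_kr^*_k$, so $\Csum\ge\Cin$.

\head{The equality case} Suppose $\beta_1\le\dots\le\beta_M$, and set $\theta_0=1$ and $\theta_{M+1}=0$. The weights $\theta_l-\theta_{l+1}$, $l=0,\dots,M$, are non-negative and sum to one. Averaging \eqref{eq:R} with these weights gives
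\[
R_i\le\sum_k\eta_k\bigl(\theta_kq_ku_{i,k}+(1-\theta_k)p_k(1-u_{\ib,k})\bigr)=\sum_kr_k^*\,(1+u_{i,k}-u_{\ib,k}).
\]
Adding over $i$ gives $\Csum\le\Cin$.

Suppose instead that $\beta_k>\beta_{k+1}$ for some $k$. By part (a), coding over these two modes alone gives each user the rate
\begin{equation}\label{eq:sym}
\min\Bigl\{\frac{\beta_k(\rho_k+\rho_{k+1})}{1+\beta_k},\ \frac{\beta_k\rho_k+\beta_{k+1}\rho_{k+1}}{1+\beta_{k+1}}\Bigr\},
\end{equation}
normalized by the full blocklength. Both terms exceed $r_k^*+r_{k+1}^*$. Coding the other modes separately, we get $\Csum>\Cin$.

\head{The factor $6/5$} Since $p_k\le q_k\le2p_k$, every pair in $\mathcal R$ satisfies
\begin{align*}
R_1+R_2&\le F_1(0;u)+F_2(M;u)\le\sum_k\beta_k\rho_k,\\
2R_i+R_\ib&\le2F_i(0;u)+F_\ib(M;u)\le2\sum_k\rho_k.
\end{align*}
Adding the second line over $i$ gives $R_1+R_2\le\frac43\sum_k\rho_k$. Combining the two sum-rate bounds with weights $2/5$ and $3/5$ yields
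\[
\Csum\le\sum_k\rho_k\,\frac{2\beta_k+4}{5}\le\frac65\sum_k\rho_k\,\frac{2\beta_k}{1+\beta_k}=\frac65\,\Cin.
\]
The second inequality holds term by term, because $(\beta_k-1)(2-\beta_k)\ge0$.

For sharpness, take two modes with independent links and $\delta_2=0$. Choose their lengths so that $\rho_2=2\rho_1$, and let $\delta_1\to1$. After division by $\rho_1$, the rate \eqref{eq:sym} tends to $2$ and $r_1^*+r_2^*$ tends to $5/3$.

\subsection{Proof of Theorem~\ref{thm:two}}

Part (a) is Theorem~\ref{thm:order}(a) with $M=2$. For part (b), let $\ba<\bb$. Omitting the argument $u$, we have
\begin{align*}
F_i(0)&=\ra(1-u_{\ib,\A})+\rb(1-u_{\ib,\B}),\\
F_i(1)&=\ba\ra u_{i,\A}+\rb(1-u_{\ib,\B}),\\
F_i(2)&=\ba\ra u_{i,\A}+\bb\rb u_{i,\B}.
\end{align*}

\head{Necessity} By symmetry, take $i=1$. Inequality \eqref{eq:b1} is \eqref{eq:erg} for $l=\B$. Inequalities \eqref{eq:b2} and \eqref{eq:b3} follow from \eqref{eq:R} and the identities
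\begin{align*}
&\ba F_1(0)+\Bigl(1-\frac{\ba}{\bb}\Bigr)F_2(1)+\frac{\ba}{\bb}F_2(2)=\ba(\ra+\rb)+\Bigl(1-\frac{\ba}{\bb}\Bigr)\rb(1-u_{1,\B}),\\
&\ba\bb F_1(0)+F_1(2)+\ba F_2(0)+(\bb-\ba)F_2(1)+\ba F_2(2)\\
&\hspace{6cm}=\ba(1+\bb)\ra+\bb(1+\ba)\rb,
\end{align*}
in which all weights are non-negative.

\head{Sufficiency} For $k\in\{\A,\B\}$ and $r_k\in[0,\rho_k]$, set
\[
u_{1,k}=1-\frac{r_k}{\rho_k},\qquad u_{2,k}=\frac{r_k}{\beta_k\rho_k},\qquad g_k=\Bigl(\beta_k-\frac1{\beta_k}\Bigr)(r_k^*-r_k),
\]
with $r_k^*=\beta_k\rho_k/(1+\beta_k)$ as before. Then $F_2(l)=r_\A+r_\B$ for every $l$, and
\[
F_1(0)=\ra+\rb-\frac{r_\A}{\ba}-\frac{r_\B}{\bb},\qquad F_1(1)=F_1(0)+g_\A,\qquad F_1(2)=F_1(0)+g_\A+g_\B.
\]
So $(F_1(0),\,r_\A+r_\B)\in\mathcal R$ whenever $r_\A\le r_\A^*$ and $g_\A+g_\B\ge0$.

Let a non-negative pair $(R_1,R_2)$ satisfy \eqref{eq:b1}--\eqref{eq:b3}, and assume by symmetry that $R_2\le R_1$. The right side of \eqref{eq:b3} equals $(1+\ba)(1+\bb)(r_\A^*+r_\B^*)$, so $R_2\le r_\A^*+r_\B^*$. The compact set
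\[
\{(r_\A,r_\B):\ r_\A+r_\B=R_2,\ \ 0\le r_\A\le r_\A^*,\ \ 0\le r_\B\le\rb,\ \ g_\A+g_\B\ge0\}
\]
therefore contains a multiple of $(r_\A^*,r_\B^*)$, and is not empty. Take its point with the largest $r_\B$, and put $R_1'=F_1(0)$. Then $(R_1',R_2)\in\mathcal R$.

By maximality, $r_\A=0$, or $r_\B=\rb$, or $g_\A+g_\B=0$. Substitution shows that the slacks of $(R_1',R_2)$ in \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b3}, for $i=1$, are respectively
\[
(\bb/\ba-1)\,r_\A,\qquad(1-\ba/\bb)(\rb-r_\B),\qquad g_\A+g_\B.
\]
One of the three inequalities is thus tight at $(R_1',R_2)$. Since $(R_1,R_2)$ satisfies that inequality, $R_1\le R_1'$. Hence $(R_1,R_2)\in\mathcal R=\mathcal C$.

\section{Conclusion}\label{sec:end}

The capacity region of the two-user multi-modal BPEC with common feedback is the ergodic region with one more constraint per user at each change of mode. For symmetric modes, these constraints cost nothing when overhearing decreases with time, and they remove the entire sum-rate gain of inter-modal coding when it increases. Our proofs rely on there being two receivers and on all nodes learning the states. They do not settle the problem for three or more receivers, or for intermittent or rate-limited feedback.

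\end{document}
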